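# THE SATURATION RATE OF PMLEs WITH FRACTIONAL SOBOLEV PENALTIES OF ORDER 1/2 < m < 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** A root density on $[0,1]$ is estimated by maximum likelihood with the $W^{m,r}$ norm as penalty, where $1/2<m<1$ and $1/m<r<\infty$. Put $\beta=2-r(1-m)$ if $r(1-m)\le1$, and $\beta=mr/(r-1)$ otherwise. Suppose that the true root density is positive, has finite penalty, and is $C^2$ and non-constant on some interval. Then no choice of the penalizing coefficient, even one based on the data, gives a Hellinger error of smaller order than $n^{-\beta/(2\beta+1)}$. This rate is attained on an explicit class of densities. For $r<2$ it is faster than the saturation rate for $r=2$. For some $(m,r)$ the lower bound fails, along a subsequence, if the $C^2$ assumption is dropped.

**1. Introduction.** This paper asks how much faster than its entropy bound a penalized maximum likelihood estimate (PMLE) can converge when the true density is smooth. For fractional Sobolev penalties of order between $1/2$ and $1$, we prove a lower bound that holds for all penalizing coefficients at once, and we construct densities at which it is attained.

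It has long been known that regularization profits from additional smoothness only up to a point. This effect is called *saturation*. For linear problems with a quadratic penalty, see Neubauer [12].

Shen and He [13] bound the Hellinger error of PMLEs by bracketing entropy. For a $W^{m,r}$ penalty on the root density with $m>1/2$, they obtain the rate $n^{-m/(2m+1)}$, which does not involve $r$. For quadratic penalties, faster rates at smoother densities are given by Silverman [14] and by Eggermont and LaRiccia [5]. Li, Zhang and Lin [9] prove that kernel ridge regression with a non-random coefficient saturates at a rate which, in Sobolev terms, is $n^{-2m/(4m+1)}$. Their proof uses an explicit formula for the estimate. For non-quadratic penalties, upper bounds under source conditions are given by Burger and Osher [2], Weidling, Sprung and Hohage [16], and Miller [10]. To our knowledge, the statistical saturation rate of the fractional $W^{m,r}$ penalty has not been determined for any $r\ne2$.

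Fix $1/2<m<1$ and $1/m<r<\infty$. For a function $f$ on $[0,1]$, write $Df=f(x)-f(y)$ and $d\nu=|x-y|^{-1-mr}dx\,dy$. Let

$$J(f)=\|f\|_r+[f],\qquad [f]=\Big(\iint|Df|^r\,d\nu\Big)^{1/r}.$$

This is the penalty in Section 3 of [13]. (The formula printed there lacks one factor $|x-y|^{-1}$, which the entropy bound used there requires.) Let $W=\{f:J(f)<\infty\}$, let $\|\cdot\|$ be the $L_2$-norm, and let $\Theta=\{\eta\in W:\eta\ge0,\ \|\eta\|=1\}$.

We observe independent $Y_1,\dots,Y_n$ with law $P$ and density $\theta^2$, where $\theta\in\Theta$. Their empirical measure is $P_n$, and the Hellinger error of $\eta$ is $\|\eta-\theta\|$. A PMLE is any $\hat\theta_n\in\Theta$ with

$$\tilde L_n(\hat\theta_n)\ge\sup_{\Theta}\tilde L_n-a_n,\qquad \tilde L_n(\eta)=P_n\log\eta-\lambda J(\eta).\tag{1.1}$$

Using half the log-likelihood only rescales $\lambda$. Put $\gamma=r(1-m)$ and

$$\beta=\begin{cases}2-\gamma,&\gamma\le1,\\ mr/(r-1),&\gamma\ge1,\end{cases}\qquad \delta_n=n^{-\beta/(2\beta+1)}.$$

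We show that $\delta_n$ is the best rate that exact maximizers can have at a positive $\theta$ which is $C^2$ and non-constant on some interval. We always have $\beta>m$, but $\beta\to m$ as $r\to\infty$. For $r\le2$ we have $\beta=2m+(2-r)(1-m)$, so every $r<2$ passes the quadratic limit $2m$. For instance, $m=3/4$ gives the following rates.

| $r$ | $3/2$ | $2$ | $4$ | $r\to\infty$ (the rate in [13]) |
|---|---|---|---|---|
| $\delta_n$ | $n^{-13/34}$ | $n^{-3/8}$ | $n^{-1/3}$ | $n^{-3/10}$ |

Both expressions for $\beta$ are known in the theory of the fractional $r$-Laplacian. The first is the order of its linearization at a function with non-zero slope (see Giovagnoli, Jesus and Silvestre [7]). The second is the Hölder exponent of Brasco, Lindgren and Schikorra [1], and an analogous index limits the upper bounds for wavelet penalties in [10].

The lower and upper bounds are proved in Section 2. Section 3 gives examples that attain the rate, and an example showing that the smoothness assumption cannot be dropped in general.

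**2. Saturation properties for PMLEs.** The lower bound comes from testing the likelihood equation against a sum of tent functions whose signs follow the sampling noise. When the tents are widened, the force that the penalty can exert on them decreases faster than the noise. The remaining noise must then appear in the estimate.

We distinguish three cases:

(a) $r\le2$, which implies $\gamma<1$; (b) $r>2$ and $\gamma<1$; (c) $\gamma\ge1$, which implies $r>2$.

Let $p=\min(r,2)$ and $q=\max(r,2)$. Let $\rho=\beta/2$ in case (b) and $\rho=m$ otherwise. Then $1/2\le1/p<\rho\le m$. A prime on an exponent denotes its conjugate. Constants in $\lesssim$ and $\asymp$ never depend on $n$ or on the dilation factor $K$ used below. Probabilities are inner or outer where necessary.

Morrey's inequality ([11], Theorem 8.2, after rescaling) states that, for each interval $I$,

$$\operatorname{osc}_I f\lesssim|I|^{m-1/r}\Big(\iint_{I^2}|Df|^rd\nu\Big)^{1/r}.\tag{2.1}$$

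Hence $W$ embeds compactly in $C[0,1]$, and $J(fg)\lesssim J(f)J(g)$. By Fatou's lemma, $J$ is lower semicontinuous under uniform convergence. Since $\tilde L_n\le\log(CJ)-\lambda J$, maximizers exist for every $\lambda>0$.

For $a,t\ge0$ let $G_a(t)=(a+t)^{r-2}t^2$. Up to constants, these are the shifted $N$-functions of Diening and Ettwein [4]. From the definition,

$$s^pG_a(t)\le G_a(st)\le s^qG_a(t)\qquad(s\ge1).\tag{2.2}$$

Considering $s\le\varepsilon t$ and $s>\varepsilon t$ separately gives

$$s\,G_a(t)/t\le\varepsilon G_a(t)+\varepsilon^{1-q}G_a(s)\qquad(s\ge0,\ 0<\varepsilon\le1).\tag{2.3}$$

With $F(t)=|t|^{r-2}t$ we have, for real $b,t$,

$$\big(F(b+t)-F(b)\big)t\asymp G_{|b|}(|t|)\asymp|b+t|^r-|b|^r-rF(b)t.\tag{2.4}$$

The first relation is standard (see [4], or Lemma 2.3 of [7]), and the second follows by integration. Define

$$\mathcal E(f,\varphi)=\iint F(Df)D\varphi\,d\nu,\qquad \Phi(v)=\iint G_{|x-y|}(|Dv|)\,d\nu,$$

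$$g_\ell(t)=\ell^{-mr}G_\ell(t),\qquad \omega_\ell(v)=\Big(\ell^{-1}\iint_{|x-y|\le\ell}|Dv|^pdx\,dy\Big)^{1/p}.$$

Hölder's inequality gives $\omega_\ell(v)\lesssim\ell^m[v]$.

Numbers $2^{-j}$ are called dyadic, and $\mathcal D_\ell$ is the partition of $[0,1]$ into cells of dyadic length $\ell$. Put $t_\ell=(n\ell)^{-1/2}$. Choose a dyadic $h_n\asymp n^{-1/(2\beta+1)}$, so that $t_{h_n}\asymp h_n^\beta\asymp\delta_n$.

For a cell $I$, let $\psi_I(x)=\operatorname{dist}(x,\mathbb R\setminus I)/|I|$. An *$H$-tent sum* is a function $\psi=\sum\pm\psi_I$, where $I$ runs over a subset of $\mathcal D_H$. It satisfies $|D\psi|\le\min(1,|x-y|/H)$, and hence $[\psi]\lesssim H^{-m}$.

LEMMA 2.1. *Let $h=h_n$ and $g=g_h$. Then:*

(i) $g(\delta_n)\asymp\delta_n$.

(ii) *For $A\ge\delta_n$ and $\ell\le h$,*
$$\omega_\ell(v)\lesssim A(\ell/h)^\rho\big(1+\Phi(v)/g(A)\big)^{1/p}.$$
*In case* (c), *$\Phi(v)$ may be replaced by $[v]^r$.*

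(iii) *For each $K=2^j\ge1$ there is $C_K$ such that $\Phi(K^\rho A\psi)\lesssim g(A)$ for all $A\ge C_K\delta_n$ and all $Kh$-tent sums $\psi$.*

Proof. Put $A_\ell=A(\ell/h)^\rho$ and $H=Kh$. For (iii) we use

$$\Phi(A_H\psi)\le2\int_0^1g_\ell\big(A_H\min(1,\ell/H)\big)\frac{d\ell}{\ell}.\tag{2.5}$$

*Cases* (a) *and* (b). Here $\delta_n\lesssim h$, so $g(\delta_n)\asymp h^{-\beta}\delta_n^2$, which proves (i). Direct calculation gives

$$g_\ell(A_\ell)=(h^m\ell^{1-m}+A)^{r-2}A^2h^{-mr}\quad\text{in (a)},$$
$$g_\ell(A_\ell)\asymp A^2h^{-\beta}+A^rh^{-mr}(h/\ell)^{(m-\rho)r}\quad\text{in (b)}.$$

Both right-hand sides are non-increasing in $\ell$. Also, $a^{-1-mr}G_a(t)$ is non-increasing in $a$. For $|x-y|\le\ell\le h$, (2.2) therefore gives

$$\Big(\frac{|Dv|}{A_\ell}\Big)^p\le1+\frac{g_\ell(|Dv|)}{g_\ell(A_\ell)}\lesssim1+\frac{\ell\,G_{|x-y|}(|Dv|)}{g(A)|x-y|^{1+mr}}.$$

Integration proves (ii). The value of $g_\ell$ in (2.5) equals $(\ell/H)^\gamma g_H(A_H)$ for $\ell\le H$, and is $\lesssim(H/\ell)g_H(A_H)$ for $\ell\ge H$. Since $g_H(A_H)\lesssim g(A)$, (iii) follows.

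*Case* (c). Here $\delta_n\gtrsim h$, so $g(A)\asymp A^rh^{-mr}$ for $A\ge\delta_n$. As $h^{mr}\asymp\delta_n^{r-1}$, (i) holds. Part (ii) follows from

$$\omega_\ell(v)\lesssim\ell^m[v]\asymp A_\ell\big([v]^r/g(A)\big)^{1/r},\qquad [v]^r\le\Phi(v).$$

Since $\beta=1-(\gamma-1)/(r-1)\ge2-\gamma$, we have $g_\ell(t)\lesssim t^r\ell^{-mr}+t^2\ell^{-\beta}$ for $\ell\le1$. Thus (2.5) is at most a constant times

$$A_H^rH^{-mr}+A_H^2H^{-\beta}\asymp g(A)\big(1+K^{2m-\beta}(\delta_n/A)^{r-2}\big).$$

This proves (iii), because $r>2$. ∎

Write $Z=P_n-P$.

LEMMA 2.2. *Let $\theta\in\Theta$ be positive and let $U$ be a dyadic cell. There are events $\Omega_n$, with probability tending to one, on which*

$$|Zv|\lesssim t_h\|v\|+\sum_{\text{dyadic }\ell\le h}(t_\ell+t_\ell^{2/p})\,\omega_\ell(v)\tag{2.6}$$

*for all continuous $v$ and all dyadic $h\le h_n^{1/2}$, and*

$$\sum_{I\in\mathcal D_H,\ I\subset U}|Z\psi_I|\gtrsim t_H\tag{2.7}$$

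*for all dyadic $H\in[1/n,h_n^{1/2}]$. The statement is uniform over $\theta$ with common positive upper and lower bounds.*

Proof. For $s\in\{2,p'\}$ put $T_\ell=\sum_{I\in\mathcal D_\ell}|Z(I)|^s$ and $e_\ell=\ell^{-1}(\ell/n)^{s/2}$. If $\ell\ge1/n$, Rosenthal's inequality gives $E|Z(I)|^k\lesssim(\ell/n)^{k/2}$ for each $k\ge2$. Hence $ET_\ell\lesssim e_\ell$.

Multinomial counts are negatively associated [8]. In particular, two increasing, or two decreasing, functions of distinct counts have non-positive covariance. Treating the positive and negative parts of $Z(I)$ separately, we get

$$\operatorname{Var}T_\ell\le2\sum_IE|Z(I)|^{2s}\lesssim\ell e_\ell^2.$$

By Chebyshev's inequality, $T_\ell\lesssim e_\ell$ for all dyadic $\ell\in[1/n,h_n^{1/2}]$, outside an event of probability $O(h_n^{1/2})$.

For $\ell<1/n$, use $|Z(I)|\le(P_n+P)(I)$ and the fact that $\sum_I(P_n+P)(I)^s$ does not increase under refinement. Comparison with the dyadic level in $[1/n,2/n)$ gives $T_\ell^{1/s}\lesssim n^{-1/s'}$. So for all dyadic $\ell\le h_n^{1/2}$,

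$$\ell^{-1/s'}T_\ell^{1/s}\lesssim t_\ell+t_\ell^{2/s'}.\tag{2.8}$$

Let $v_\ell$ be obtained by averaging $v$ over the cells of $\mathcal D_\ell$. Then $v_\ell\to v$ uniformly. By (2.8) with $s=2$, $|Zv_h|\lesssim t_h\|v\|$. If $I^\pm$ are the halves of $I$ and $z_I=|Z(I^-)|+|Z(I^+)|$, then

$$|Z(v_{\ell/2}-v_\ell)|\le2\ell^{-2}\sum_{I\in\mathcal D_\ell}z_I\iint_{I^2}|Dv|\,dx\,dy.\tag{2.9}$$

Hölder's inequality and (2.8) with $s=p'$ now give (2.6).

For $H\in[1/n,h_n^{1/2}]$ we have $E(Z\psi_I)^2\asymp H/n$ and $E(Z\psi_I)^4\lesssim(H/n)^2$. Hence $E|Z\psi_I|\gtrsim(H/n)^{1/2}$, and the sum in (2.7) has mean $\gtrsim t_H$. Changing one observation changes this sum by at most $1/n$. By the Efron–Stein inequality, its variance is at most $1/n=Ht_H^2$. So (2.7) fails with probability $O(H)$, and we sum over dyadic $H$. ∎

Let $h\in[1/n,h_n^{1/2}]$ be dyadic. On $\Omega_n$, for fixed $\alpha>1/p$, (2.6) gives

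$$|Zv|\lesssim t_h(\|v\|+N)\quad\text{if }\ \omega_\ell(v)\le N(\ell/h)^\alpha\ \text{ for all }\ell\le h.\tag{2.10}$$

In particular,

$$|Zv|\lesssim t_h(\|v\|+h^m[v])\qquad\text{and}\qquad|Zv|\le o(\delta_n)J(v),\tag{2.11}$$

where the second bound is the case $h\asymp h_n^{1/2}$ of the first.

We need two consequences of (1.1). Write $u=\eta-\theta$, with $\theta$ positive. Since $\log(\eta/\theta)\le u/\theta$ and $P(u/\theta)=-\|u\|^2/2$, every PMLE $\eta$ satisfies

$$\tfrac12\|u\|^2+\lambda\big(J(\eta)-J(\theta)\big)\le Z(u/\theta)+a_n.\tag{2.12}$$

Next let $\eta$ be a non-constant exact maximizer. Put $\mu=1-\lambda J(\eta)$ and

$$J'(\varphi)=\|\eta\|_r^{1-r}\int\eta^{r-1}\varphi+[\eta]^{1-r}\mathcal E(\eta,\varphi),$$

so that $|J'(\varphi)|\le J(\varphi)$. Differentiating $\tilde L_n$ along $(\eta+t\varphi)/\|\eta+t\varphi\|$ gives

$$P_n(\varphi/\eta)=\mu\int\eta\varphi+\lambda J'(\varphi)\qquad(\varphi\in W,\ |\varphi|\le C\eta).\tag{2.13}$$

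For every non-negative $\varphi\in W$, (2.13) holds with $\le$ in place of $=$.

The next lemma will show that the penalty causes a bias of order at least $\lambda$.

LEMMA 2.3. *Let $\kappa(\eta)=J(\eta)\int\eta-\|\eta\|_r^{1-r}\int\eta^{r-1}$. Then $\kappa(\theta)>0$ for every non-constant $\theta\in\Theta$.*

Proof. Put $M_s=\int\theta^s$. Since $M_2=1$,

$$\kappa(\theta)=[\theta]M_1+\|\theta\|_r^{1-r}(M_rM_1-M_{r-1}M_2).$$

For $r\ge2$ the last bracket is non-negative, because $\log M_s$ is convex in $s$.

Let $r<2$ and $V=M_2-M_1^2>0$. From $M_r\ge M_{r-1}M_1$ and $M_{r-1}\le\|\theta\|_r^{r-1}$ we get $\kappa(\theta)\ge[\theta]M_1-V$. Let $f$ be the decreasing rearrangement of $\theta$ on $[0,1]$. By the rearrangement inequality of Garsia and Rodemich [6], $[f]\le[\theta]$.

Put $w(y)=y^{-1}\int_0^y(f(x)-f(y))\,dx$, and $k(z)=w(1/z)/(M_1z)\in[0,1]$ for $z\ge1$. The derivative of $\int_0^yf^2-y^{-1}(\int_0^yf)^2$ is $w(y)^2$. Hence $V=\int_0^1w^2=M_1^2\int_1^\infty k^2$. By $mr>1$ and Jensen's inequality,

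$$[f]^r\ge2\int_0^1w(y)^r\frac{dy}y\ge2M_1^r\int_1^\infty k^2z^{r-1}dz\ge2M_1^r\int_0^{V/M_1^2}z^{r-1}dz=\frac2r\Big(\frac V{M_1}\Big)^r.$$

Therefore $[\theta]M_1>V$. ∎

Finally, by symmetry,

$$\mathcal E(\theta,\varphi)=\lim_{\varepsilon\to0}2\int\varphi\,\mathcal A_\varepsilon\theta,\qquad\mathcal A_\varepsilon\theta(x)=\int_{|x-y|>\varepsilon}\frac{F(D\theta)}{|x-y|^{1+mr}}\,dy.$$

We bound $\mathcal A_\varepsilon\theta$, uniformly in $\varepsilon$, by pairing the points $y=x\pm z$. If $\theta(x+z)-\theta(x)$ and $\theta(x)-\theta(x-z)$ have the same sign and are both of size $\asymp\Delta$, then

$$|F(\theta(x)-\theta(x+z))+F(\theta(x)-\theta(x-z))|\lesssim\Delta^{r-2}|\theta(x+z)-2\theta(x)+\theta(x-z)|.\tag{2.14}$$

ASSUMPTION 2.1. The function $\theta\in\Theta$ is positive on $[0,1]$, and it is $C^2$ and non-constant on some open subinterval.

THEOREM 2.1. *Under Assumption* 2.1 *there is $c>0$ such that*

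$$P\big(\|\eta-\theta\|\ge c\,\delta_n\ \text{ for every }\lambda>0\text{ and every maximizer }\eta\text{ of }\tilde L_n\big)\to1.$$

Proof. Choose closed intervals $U\subset U_1\subset U_0$, each in the interior of the next, such that $U$ is a dyadic cell and $\theta$ is $C^2$ with $\theta'\ne0$ on $U_0$. We show that, for some $c$, the bound holds throughout $\Omega_n$ for all large $n$.

Suppose not. Then along a sequence $n\to\infty$ there are samples in $\Omega_n$, coefficients $\lambda$ and maximizers $\eta$ with

$$\|u\|=o(\delta_n).$$

The rest of the proof is deterministic, and all limits are taken along this sequence. For large $n$, $\eta$ is non-constant. Put $R=J(\eta)$. After passing to a subsequence, one of the following three situations occurs.

*First situation: $R\gtrsim n^m$.* Take a dyadic $\ell\in(1/(4n),1/(2n)]$. At least half the cells of $\mathcal D_\ell$ contain no observation. Let $\psi$ be the sum of their tents, and put $T=\min(\eta,1)$.

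Since $D(T\psi)=\psi(y)DT+T(x)D\psi$ and $F(D\eta)DT\ge0$, we have $J'(T\psi)\ge-[\psi]$. Also $\int\eta T\psi\gtrsim1$, because $\int\psi\ge1/8$ and $\|u\|\to0$. For $\varphi=T\psi$ the left side of (2.13) vanishes, so

$$\mu\le C\lambda n^m.\tag{2.15}$$

Taking $\varphi=1$ in the inequality form of (2.13), and using Jensen's inequality, we get

$$0<1/P_n\eta\le\mu\int\eta+\lambda.$$

Hence $\lambda R=1-\mu\le1+C\lambda$, so $\lambda R\le2$ for large $n$. The same display and (2.15) now give $1/P_n\eta\lesssim n^m/R$. Thus

$$Rn^{-m}\lesssim1+P_n|u|.$$

On the other hand, (2.6) with $v=|u|$ and $h\asymp\delta_n/n$ gives

$$P_n|u|\lesssim\delta_n^{-1/2}\|u\|+\delta_n^{m-1/p}Rn^{-m}.$$

The last two bounds imply $Rn^{-m}=O(1)$, and then $P_n|u|\to0$. By (2.12), $\lambda R\to0$. Therefore $\mu\to1$ and $\lambda n^m\to0$, which contradicts (2.15).

*Second situation: $R\to\infty$ and $R=o(n^m)$.* Let $h$ be the smallest dyadic number not less than $\max((\delta_n/R)^{1/m},1/n)$. Then $\delta_n\le Rh^m=o(1)$. Also $h\lesssim h_n$, so $\|u\|=o(t_h)$. By (2.12) and (2.11), $\lambda R\lesssim t_hRh^m$. Hence

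$$\lambda\lesssim t_hh^m,\qquad\lambda R=o(t_h).$$

Fix $K=2^j$ and put $H=Kh$. Call $I\in\mathcal D_H$ *bad* if $\sup_I|u|>1$. On a bad cell, either $|u|\ge1/2$ throughout or $\operatorname{osc}_Iu\ge1/2$. By (2.1), the total length $b$ of the bad cells satisfies

$$b\lesssim\|u\|^2+(RH^m)^r=o(1).$$

A tent sum $v$ over bad cells has $\|v\|\le b^{1/2}$ and $\omega_\ell(v)\lesssim b^{1/p}\ell/H$. So (2.10) gives $\sum_{I\text{ bad}}|Z\psi_I|=o(t_H)$.

Let $\psi=\sum\operatorname{sign}(Z\psi_I)\psi_I$, summed over the cells in $U$ that are not bad. By (2.7), $Z\psi\gtrsim t_H$. Since $\eta$ is bounded on the support of $\psi$, we have $J(\eta\psi)\lesssim R+H^{-m}$. Now (2.13) with $\varphi=\eta\psi$ yields

$$K^{-1/2}t_h\lesssim Z\psi=\int(\mu\eta^2-\theta^2)\psi+\lambda J'(\eta\psi)\lesssim\|u\|+\lambda R+\lambda H^{-m}\lesssim\big(K^{-m}+o(1)\big)t_h.$$

Since $m>1/2$, this is false for large $K$.

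*Third situation: $R=O(1)$.* By compactness, $\eta\to\theta$ uniformly. So (2.13) holds for all $\varphi\in W$. Moreover $\liminf[\eta]\ge[\theta]>0$, so $\tau=\lambda[\eta]^{1-r}\asymp\lambda$.

*Step 1: the coefficient is small.* Taking $\varphi=1$ and using (2.11), we get

$$\lambda\kappa(\eta)=\int\frac{\eta^2-\theta^2}{\eta}-Z(1/\eta)=o(\delta_n).$$

By lower semicontinuity and Lemma 2.3, $\liminf\kappa(\eta)\ge\kappa(\theta)>0$. Hence $\lambda$ and $\tau$ are $o(\delta_n)$.

*Step 2: a local equation.* Put $S=F(D\eta)-F(D\theta)$, and let $\varphi\in W$ be supported in $U_1$. For $x\in U_1$ and small $z$, the right side of (2.14) is $O(z^r)$. So $\mathcal A_\varepsilon\theta$ is bounded on $U_1$, and $|\mathcal E(\theta,\varphi)|\lesssim\|\varphi\|$.

Outside $U_0^2$, the function $S$ and the density of $\nu$ are bounded wherever $D\varphi\ne0$. Also $|\mu\eta-\theta^2/\eta|\lesssim|u|+\lambda$. Thus (2.13) becomes

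$$Z(\varphi/\eta)=\tau\iint_{U_0^2}S\,D\varphi\,d\nu+o(\delta_n)\|\varphi\|,\tag{2.16}$$

uniformly in $\varphi$. Write $G=G_{|x-y|}$. On $U_0^2$ we have $|D\theta|\asymp|x-y|$, so $S\,Du\asymp G(|Du|)$ by (2.4).

*Step 3: a Caccioppoli estimate.* Let $\chi$ be Lipschitz, with $0\le\chi\le1$, $\chi=1$ on $U$ and $\chi=0$ outside $U_1$. Put $\chi_+=\max(\chi(x),\chi(y))$ and

$$\Phi_0=\iint_{U_0^2}\chi_+^q\,G(|Du|)\,d\nu<\infty.$$

Take $\varphi=\chi^qu$ and $v=\varphi/\eta$. Consider $(x,y)\in U_0^2$, where by symmetry we may assume $\chi(x)\ge\chi(y)$. Then

$$D\varphi=\chi_+^qDu+O\big(\chi_+^{q-1}|u(y)||x-y|\big),\qquad|Dv|\lesssim\chi_+^q|Du|+|u(y)||x-y|.$$

Since $u$ is bounded, $G(|u(y)||x-y|)\lesssim u(y)^2|x-y|^r$. The $\nu$-integral of this is $O(\|u\|^2)$. Applying (2.3) with $\varepsilon$ a small multiple of $\chi_+$, we obtain

$$\iint_{U_0^2}S\,D\varphi\,d\nu\ge c\,\Phi_0-C\|u\|^2.$$

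By (2.2) we also have $\Phi(v)\lesssim\Phi_0+\|u\|^2$; the pairs outside $U_0^2$ contribute $O(\|v\|^2)$ to $\Phi(v)$. Now (2.16) gives

$$\tau\Phi_0\lesssim|Zv|+o(\delta_n^2).$$

Let $g=g_{h_n}$. The function $g(A)/A$ increases continuously from $0$ to $\infty$, so we can define $A>0$ by

$$\tau g(A)=A\delta_n.$$

Then $g(A)/A\to\infty$ by Step 1. Hence $A/\delta_n\to\infty$, by Lemma 2.1(i) and (2.2). Put $X=\Phi_0/g(A)$. Lemma 2.1(ii) and (2.10) give $|Zv|\lesssim A\delta_n(1+X)^{1/p}$. Since $\tau\Phi_0=A\delta_nX$, we get $X\lesssim(1+X)^{1/p}$. As $p>1$, it follows that

$$\Phi_0\lesssim g(A).$$

*Step 4: the test.* Fix $K=2^j$, put $H=Kh_n$, and let $\psi=\sum\operatorname{sign}(Z\psi_I)\psi_I$ over all $I\in\mathcal D_H$ in $U$. We use (2.16) with $\varphi=\eta\psi$, for which $|D\varphi|\lesssim|D\eta|+|D\psi|$.

By Hölder's inequality, $\tau\iint|S||D\eta|\,d\nu\lesssim\tau=o(\delta_n)$. Wherever $D\psi\ne0$ we have $\chi_+=1$. So (2.3) with $\varepsilon=1$, Step 3 and Lemma 2.1(iii) give, for large $n$,

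$$\tau\iint_{U_0^2}|S||D\psi|\,d\nu\lesssim\frac{\tau\big(\Phi_0+\Phi(K^\rho A\psi)\big)}{K^\rho A}\lesssim\frac{\tau g(A)}{K^\rho A}=K^{-\rho}\delta_n.$$

With (2.7), this yields

$$K^{-1/2}\delta_n\lesssim Z\psi\lesssim\big(K^{-\rho}+o(1)\big)\delta_n.$$

Since $\rho>1/2$, this is false for large $K$. All three situations are therefore impossible. ∎

For the upper bound we use a source condition and the Bregman distance of the penalty, as in [2].

ASSUMPTION 2.2. The function $\theta\in\Theta$ satisfies the following conditions for some $L\ge1$:

(i) $\theta\ge1/L$, $[\theta]\ge1/L$ and $|D\theta|\le L|x-y|^{\min(1,\beta)}$;

(ii) $|\mathcal E(\theta,\varphi)|\le L\|\varphi\|$ for all $\varphi\in W$;

(iii) in case (b) only, $\iint_{|x-y|\le\ell}(|x-y|/|D\theta|)^{r-2}dx\,dy\le L\ell$ for all $\ell>0$.

Denote the set of such $\theta$ by $\Theta(L)$.

THEOREM 2.2. *If $\lambda\asymp\delta_n$ and $a_n=O(\delta_n^2)$, then $\|\hat\theta_n-\theta\|=O_p(\delta_n)$, uniformly over $\theta\in\Theta(L)$.*

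Proof. Work on $\Omega_n$, with $U=[0,1]$. Put $\eta=\hat\theta_n$, $v=u/\theta$ and

$$\Phi_\theta=\iint G_{|D\theta|}(|Du|)\,d\nu.$$

By (2.12) and (2.11), $J(\eta)\le2J(\theta)$ for large $n$. Let $B\ge1$ be any constant with $|\mathcal E(\theta,\varphi)|\le B\|\varphi\|$ for all $\varphi\in W$. By (2.4),

$$[\eta]^r-[\theta]^r\ge c\,\Phi_\theta-rB\|u\|.$$

The difference $[\eta]-[\theta]$ equals the left side times a factor $\asymp1$. By convexity, $\|\eta\|_r-\|\theta\|_r\ge-C\|u\|$. Substituting in (2.12) gives

$$\|u\|^2+\lambda\Phi_\theta\lesssim|Zv|+\lambda^2B^2+a_n.\tag{2.17}$$

The constant here depends on $\theta$ only through lower bounds for $\min\theta$ and $[\theta]$, and an upper bound for $J(\theta)$. We now take $B=L$.

We have $|Dv|\lesssim|Du|+|u(y)||D\theta|$, so $\omega_\ell(v)\lesssim\omega_\ell(u)+\ell^\rho\|u\|$. In case (a), $\theta$ is Lipschitz and $G_a$ is non-increasing in $a$, so $\Phi(u)\lesssim\Phi_\theta$. In case (c), $[u]^r\le\Phi_\theta$. In both cases, Lemma 2.1 with $A=\delta_n$ and (2.10) give

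$$|Zv|\le O_p(1)\big\{\delta_n\|u\|+\delta_n^2(1+\Phi_\theta/\delta_n)^{1/p}\big\}.\tag{2.18}$$

In case (b), put $w=(|D\theta|/|x-y|)^{r-2}\lesssim1$. Since $\Phi_\theta\ge\iint w|Du|^2|x-y|^{-1-\beta}dx\,dy$, we have

$$\iint_{|x-y|\le\ell}w|Dv|^2dx\,dy\lesssim\ell^{1+\beta}(\Phi_\theta+\|u\|^2).$$

By Assumption 2.2(iii), $E\sum_{I\in\mathcal D_\ell}z_I^2\iint_{I^2}w^{-1}\lesssim\ell^2/n$. The Cauchy–Schwarz inequality therefore bounds (2.9) by

$$\zeta_\ell\,t_\ell\,\ell^{\beta/2}(\Phi_\theta+\|u\|^2)^{1/2},$$

where $\zeta_\ell\ge0$ does not depend on $u$ and $E\zeta_\ell\lesssim1$. Since $\beta>1$, the sum of $\zeta_\ell t_\ell\ell^{\beta/2}$ over dyadic $\ell\le h_n$ is $O_p(\delta_n^{3/2})$. Together with $|Zv_{h_n}|\lesssim\delta_n\|u\|$, this proves (2.18) in case (b).

Insert (2.18) in (2.17). Since $p>1$, Young's inequality absorbs the terms involving $\|u\|$ and $\Phi_\theta$ into the left side. Thus $\|u\|^2=O_p(\delta_n^2)$. ∎

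Remark. The coefficient used here has the order of the error itself. In [13] the coefficient has the order of the squared error bound.

The two theorems together give the following.

COROLLARY 2.1. *Under Assumptions* 2.1 *and* 2.2, *the best Hellinger rate of exact maximizers over all choices of $\lambda$ is $\delta_n$, even if $\lambda$ may depend on the data and on $\theta$. It is attained with $\lambda\asymp\delta_n$.*

**3. Examples: smooth densities and staircases.** Put $d=d(x)=x(1-x)$ and $b=1/(r-1)$.

If $\gamma>1$, Assumption 2.2 holds for every positive non-constant $\theta\in\Theta$ that is Hölder continuous of some order greater than $\beta$. Indeed, the integral defining $\mathcal A_0\theta$ then converges absolutely and is bounded.

If $\gamma>1/2$, it holds for every positive $\theta\in\Theta\cap C^2[0,1]$ whose derivative has no zero. In that case (2.14) gives $|\mathcal A_\varepsilon\theta(x)|\lesssim1+\int_d^1z^{\gamma-2}dz$, which is square integrable in $x$.

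To cover all $(m,r)$, let

$$\theta_*(x)=c_*\Big(1+\int_0^xd(s)^b\,ds\Big),\qquad\|\theta_*\|=1.$$

PROPOSITION 3.1. *For all $1/2<m<1$ and $1/m<r<\infty$, the function $\theta_*$ satisfies Assumptions* 2.1 *and* 2.2. *If $L$ is large, no estimator has Hellinger error $o_p(\delta_n)$ uniformly over $\Theta(L)$.*

Proof. Only Assumption 2.2(ii) and (iii) need checking for $\theta_*$. For $z\le d/2$, the right side of (2.14) is $\lesssim(d^bz)^{r-2}d^{b-1}z^2=z^r$. For $|x-y|>d/2$ we have $\theta_*'\lesssim|x-y|^b$ between $x$ and $y$, so $|F(D\theta_*)|\lesssim|x-y|^r$. Thus $\mathcal A_\varepsilon\theta_*$ is bounded, which gives (ii). By concavity of $d$, $|D\theta_*|\gtrsim d(x)^b|x-y|$. Since $b(r-2)<1$, (iii) follows.

Let $h=h_n$. For each $I\in\mathcal D_h$ in $[1/4,3/4]$, choose a smooth $\phi_I$ supported in $I$ with

$$\int\theta_*\phi_I=0,\qquad\|\phi_I\|^2=h,\qquad|\phi_I^{(j)}|\lesssim h^{-j}\quad(j\le2).$$

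Consider the functions $f=\theta_*+c\,h^\beta\sum\pm\phi_I$, with $c$ small. They all have the same norm, which tends to one.

If $\gamma\le1$, then $f'\asymp\theta_*'$, and the argument above applies to $f$. The only additional term in the bound for $\mathcal A_\varepsilon f$ is of order

$$h^\beta\int_0^\infty\min(1,z^2/h^2)z^{-1-\beta}dz\lesssim1.$$

If $\gamma>1$, then $|Df|\lesssim z+h^\beta\min(1,z/h)\lesssim z^\beta$, where $z=|x-y|$. Hence

$$|\mathcal A_\varepsilon f|\lesssim1+h^{mr}\int_0^\infty\min(1,z/h)^{r-1}z^{-1-mr}dz\lesssim1.$$

So the functions $f/\|f\|$ lie in one class $\Theta(L)$. They form a hypercube of dimension $1/(2h)$ whose edges have squared Hellinger length $\asymp c^2/n$. Its squared diameter is $\asymp\delta_n^2$. Assouad's lemma ([15], Theorem 2.12), applied to the vertex nearest to a given estimator, proves the last assertion. ∎

In particular, for $r<2$ the PMLE at this $\theta_*$ converges polynomially faster than the PMLE with the same $m$ and $r=2$, however the latter is tuned.

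We finally show that a density which fails Assumption 2.1 can do better than $\delta_n$ along a subsequence.

PROPOSITION 3.2. *Let $r<2$ and $(1-\gamma)(mr-1)<\gamma(\gamma-1/2)$; for example, $m=3/5$ and $r=7/4$. There are a positive non-constant $\theta\in\Theta$, sample sizes $n_j\to\infty$ and coefficients $\lambda_j$ for which the exact maximizers satisfy $\|\hat\theta_{n_j}-\theta\|=o_p(\delta_{n_j})$.*

Proof. Let $\mathcal N=\{\theta\in\Theta:J(\theta-\theta_*)\le e_0\}$. Take $e_0$ so small that $\min\theta$ and $[\theta]$ are bounded away from zero on $\mathcal N$.

*Step 1: the constant in Theorem* 2.2. Let $\theta\in\mathcal N\cap C^1[0,1]$ satisfy $|\mathcal E(\theta,\varphi)|\le B\|\varphi\|$ for all $\varphi\in W$, where $B\ge1$. Put $\Gamma=\int|\theta'|^{2-r}$. In this step the constants are uniform on $\mathcal N$, while the $o(\cdot)$ terms may depend on $\theta$ and on a fixed dyadic number $s$.

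Take $\lambda=s\delta_n/B$ and $h=h_n/s^2$, so that $t_h\asymp s\delta_n$. We bound $Zv$ in (2.17) on $\Omega_n$. First, $|Zv_h|\lesssim t_h\|u\|$. In (2.9) we use $|Dv|\lesssim|Du|+|u(y)||D\theta|$. By (2.8), the second term contributes $o(\delta_n)\|u\|$ in total over $\ell\le h$.

For the first term, $G_a(t)\gtrsim\min(a^{r-2}t^2,t^r)$ and Young's inequality give

$$zt\le\Lambda G_a(t)+C\big(a^{2-r}z^2/\Lambda+z^{r'}\Lambda^{1-r'}\big).$$

Apply this with $z=z_I/\ell$, $t=|Du|$, $a=|D\theta|$ and $\Lambda=c\lambda\ell^{-mr}$. Integrate against $\ell^{-1}dx\,dy$ on $I^2$, and sum over $I\in\mathcal D_\ell$ and dyadic $\ell\le h$. This produces three sums.

- The first is $\lesssim c\lambda\Phi_\theta$, and is absorbed in (2.17) when $c$ is small.
- The second, call it $\xi_n$, does not depend on $u$. Since $\theta'$ is continuous and $\beta>1$, we have $E\xi_n\lesssim(\Gamma+o(1))t_h^2h^\beta/\lambda$.
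- The third is $\lesssim t_h^{r'}h^{mr'}\lambda^{1-r'}$ by (2.8). This is $o(\delta_n^2)$, because $mr'>\beta$ for $r<2$.

So on $\Omega_n$, for large $n$,

$$\|u\|^2\lesssim s^2\delta_n^2+\xi_n,\qquad E\xi_n\lesssim\big(B\Gamma s^{1-2\beta}+o(1)\big)\delta_n^2.$$

Given $j$, choose $s$ small. If $B\Gamma$ is then small enough, Markov's inequality shows that, for all large $n$, every maximizer satisfies $\|u\|\le\delta_n/j$ with probability at least $1-1/j$.

*Step 2: staircases.* Let $\sigma$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\sigma'$ proportional to $d^b$ on $[0,1]$. For a fixed positive Lipschitz $f\in\Theta$, an integer $N$ and $0<\epsilon\le1/4$, put

$$f_N(x)=f(0)+\sum_{k=0}^{N-1}\Big(f\big(\tfrac{k+1}N\big)-f\big(\tfrac kN\big)\Big)\,\sigma\Big(\frac{Nx-k-1/2}{\epsilon}\Big).$$

Constants in this step may depend on $f$. The derivative $f_N'$ is continuous, is $O(1/\epsilon)$, and vanishes outside a set of measure $\epsilon$. So $\Gamma\lesssim\epsilon^{r-1}$ for $f_N$.

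The difference $e=f_N-f$ satisfies $\|e\|_\infty\lesssim1/N$, $\|e'\|_1\lesssim1$ and $\|e'\|_r^r\lesssim\epsilon^{1-r}$. Hence

$$\int|e(x+z)-e(x)|^rdx\lesssim\min(\epsilon^{1-r}z^r,N^{1-r}z),\qquad\text{and so}\qquad[e]^r\lesssim N^{-\gamma}\epsilon^{1-mr}.$$

Next we bound $\mathcal A_\varepsilon f_N$. For $|x-y|\ge1/(8N)$ we have $|Df_N|\lesssim|x-y|$, so this range contributes $O(N^{1-\gamma})$. The window $|x-y|<1/(8N)$ meets at most one step, and it lies inside $[0,1]$ when it meets one.

On the real line, the argument used for $\theta_*$ shows that all symmetrically truncated integrals of $F(D\sigma)|x-y|^{-1-mr}$ in $y$ are $O((1+|x|)^{-mr})$. After rescaling, each of the $N$ steps therefore contributes at most a constant times

$$\big(N^{1-r}(\epsilon/N)^{-mr}\big)^2\,\epsilon/N$$

to the squared $L_2$-norm, and these contributions have disjoint supports. So we may take $B\asymp N^{1-\gamma}\epsilon^{1/2-mr}$, which gives

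$$B\Gamma\lesssim N^{1-\gamma}\epsilon^{\gamma-1/2}.$$

By hypothesis we can put $\epsilon=N^{-\alpha}$ with

$$\frac{1-\gamma}{\gamma-1/2}<\alpha<\frac{\gamma}{mr-1}.$$

Then $J(f_N-f)\to0$ and $B\Gamma\to0$. The same holds for $f_N/\|f_N\|$.

*Step 3: the limit.* Start with $\theta_0=\theta_*$ and $n_0=1$. By Steps 1 and 2 we can choose, inductively, a normalized staircase $\theta_j$ with

$$J(\theta_j-\theta_{j-1})\le2^{-j}e_0/n_{j-1},$$

and then $n_j>n_{j-1}$ and $\lambda_j$, such that under $\theta_j$ all maximizers lie within $\delta_{n_j}/j$ of $\theta_j$ with probability at least $1-1/j$.

The functions $\theta_j$ converge to some $\theta\in\mathcal N$, with $\|\theta-\theta_j\|\lesssim1/n_j=o(\delta_{n_j})$. The total variation distance between the laws of $n_j$ observations under $\theta$ and under $\theta_j$ is at most $n_j^{1/2}\|\theta-\theta_j\|$ (see, e.g., [3] or [15]). This tends to zero, so the conclusion holds under $\theta$. ∎
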